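# How Smooth Can the Link Be? Limits of the Reduction to One Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borri, Chetverikov, Liu, and Tsyvinski (2024) rewrite any continuous factor model $g(x_t,z_i)$ as $h(f_t\lambda_i)$. Their convergence rate depends on the exponent $\alpha$ at which polynomials approximate the link $h$. We bound $\alpha$ over all possible choices of the factor and the loading. If a $C^2$ model with $k$ factors and $k$ loadings has an isolated interior critical point with nonsingular Hessian blocks, then $\alpha\le 1/(k+1)$. This is sharp for every such model with $k=1$, including $x^2+xz+z^2$, and for every such linear model with time and asset effects. For a general $C^3$ model, $\alpha>2/3$ forces the model to be a smooth one-factor model near each interior point where both of its partial gradients are nonzero. We also bound the sieve bias when factors and loadings are chosen anew for each degree.

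## 1 Introduction

A model with many factors can be rewritten as a model with one. Borri, Chetverikov, Liu, and Tsyvinski (2024), henceforth BCLT, start from
$$r_{it}=g(x_t,z_i)+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
where $x_t$ collects $k$ factors, $z_i$ collects $m$ loadings, and $g$ is continuous. They use a Kolmogorov–Arnold representation to obtain
$$g(x,z)=h(f(x)\lambda(z)),\tag{2}$$
which they call the HFL model. They estimate it by least squares with a polynomial link of degree $K$. If such polynomials approximate $h$ at the rate $K^{-\alpha}$, with bounded coefficients, the bias term in their theorem is $K^{-2\alpha}$.

BCLT recognize that their construction may produce a rough link. That construction, however, is one of many. The maps $f$ and $\lambda$ may be discontinuous and may be tailored to $g$, so a smooth $g$ might have a much better representation. In this paper we ask how good the best one can be.

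Our main result gives the exact answer for a class of models. Suppose that $k=m$ and that $g$ is $C^2$ with an isolated interior critical point at which the three blocks of the Hessian are nonsingular. Then no representation has $\alpha>1/(k+1)$. When $k=1$, interleaving the digits of $x$ and $z$ gives every exponent below $1/2$. Interleaving is therefore optimal for these models, even for the polynomial $x^2+xz+z^2$. For every $k$, the bound is also sharp for the linear models with time and asset effects that satisfy the same condition.

Our second result needs no critical point and allows any $k$ and $m$. If $g$ is $C^3$ and some representation has $\alpha>2/3$, then $g$ was a smooth one-factor model to begin with, locally around every interior point where both partial gradients are nonzero. For scalar models that fail this property, the best exponent thus lies in $[1/2,2/3]$. We do not determine it outside the class covered by the main result.

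The least squares estimator may change the factors and loadings as $K$ changes, so it is not tied to a single representation. Our third result bounds its bias from below, for models with no infinitesimal symmetry and for $K=o(\min(N,T))$. In an explicit quadratic $k$-factor model, the extra freedom improves the exponent of the squared bias from $2/(k+1)$ to $2/k$, and no further.

The closest earlier work is Schmidt-Hieber (2021), whose Theorem 2 is the representation used by BCLT. For Lipschitz $g$ it gives a link with Hölder exponent $\log 2/((k+m)\log 3)$, and it shows that this particular construction gains nothing from further smoothness of $g$. Arnold (1957) and Buck (1982) study (2) with continuous inner functions, in which case the representable functions are nowhere dense. For a given smooth model and arbitrary inner functions, the only earlier obstruction we know is a covering argument. It gives $\alpha\le1/k$ when returns identify $k\ge2$ factors, and nothing when $k=1$.

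Our question also relates to the literature on computing a function from a sum of transmitted signals (e.g., Goldenbaum, Boche, and Stańczak (2013)). Karamchandani, Niesen, and Diggavi (2013) show that most functions on a large finite alphabet are essentially as costly to compute as the pair of inputs itself. We reach a conclusion of this kind for explicit quadratic polynomials. Our proof uses an idea familiar from El Gamal and Costa (1982): a receiver who knows one summand also learns the other. It also linearizes between the scales $\rho$ and $\rho^2$, as in Keleti and Shmerkin (2019).

Finally, the second result rests on the curvature of a planar web (Blaschke and Bol (1938)). Debreu (1960) brought the associated closure conditions into the theory of additive utility. Raz and Zahl (2021), building on Elekes and Rónyai (2000), combine this curvature with counts of coincidences $g(x,z)\approx g(x',z')$, and Christ (2020) uses it in sublevel set inequalities. We borrow the counting strategy and apply it to coincidences of the unknown index $f(x)\lambda(z)$.

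Section 2 defines the best exponent and gives a benchmark construction. Section 3 states the two bounds on the link. Section 4 treats the sieve, and Section 5 gives an example with regimes. The proofs are in the Appendix.

## 2 Motivation and Benchmark

Let $\mathcal X\subset\mathbb R^k$ and $\mathcal Z\subset\mathbb R^m$ be closed cubes. We say that $g$ is $C^r$ if it is so on a neighborhood of $\mathcal X\times\mathcal Z$. A *representation* of $g$ consists of a continuous $h:[0,1]\to\mathbb R$ and maps $f:\mathcal X\to[0,1]$ and $\lambda:\mathcal Z\to[0,1]$ such that (2) holds for all $x$ and $z$. We do not require $f$ and $\lambda$ to be measurable.

Let $E_K(h)$ be the uniform distance on $[0,1]$ from $h$ to the polynomials of degree at most $K$. The *best exponent* of the model is
$$\alpha^*(g)=\sup\{\alpha\ge0:\ \text{some representation of }g\text{ has }E_K(h)=O(K^{-\alpha})\}.$$
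The condition in braces is Assumption 3.2 of BCLT without its bound on the coefficients. Any upper bound on $\alpha^*(g)$ therefore applies to their $\alpha$.

The following lemma records what the standard digit construction achieves in a large base. It is our benchmark, and we claim no novelty for it.

**Lemma 2.1.** *Suppose that*
$$g(x,z)=\Omega(u(x)+v(z)),\tag{3}$$
*where $u$ and $v$ are bounded maps into $\mathbb R^w$ and $\Omega$ is locally Lipschitz. Then $\alpha^*(g)\ge1/w$.*

Taking $u(x)=(x,0)$ and $v(z)=(0,z)$ shows that $\alpha^*(g)\ge1/(k+m)$ for every Lipschitz model. A tailored representation can do better. Consider the linear model with a time effect and an asset effect,
$$g(x,z)=x^\top z+\mu(x)+\nu(z),\qquad k=m.\tag{4}$$
It equals $\frac12\|x+z\|^2+(\mu(x)-\frac12\|x\|^2)+(\nu(z)-\frac12\|z\|^2)$, so (3) holds with $w=k+1$ in place of $2k$.

**Remark** (Representations on the Sample). Suppose that $g(x_t,z_i)=h(f_t\lambda_i)$ holds only along dense sequences $\{x_t\}$ and $\{z_i\}$, with one link $h$. For each $x$, pick dates along which $x_t\to x$ and $f_t$ converges, and call the limit $f(x)$. Doing the same for each $z$ yields a representation with link $h$. Our bounds thus cover this case too. ∎

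## 3 Smoothness of the Link

Our main result uses one local condition.

**Assumption 3.1** (Critical Point). *(i) $k=m$ and $g$ is $C^2$. (ii) $g$ has an isolated critical point $(x_0,z_0)$ in the interior of $\mathcal X\times\mathcal Z$. (iii) The $k\times k$ matrices $g_{xx}$, $g_{xz}$, and $g_{zz}$ are nonsingular at that point.*

The assumption holds on a $C^2$-open set of models. When $k=m$, any $C^2$ model with an interior maximum, minimum, or saddle satisfies it after the addition of an arbitrarily small quadratic polynomial. An example of the form (4) is
$$g(x,z)=x^\top z+\frac12\sum_{l=1}^k x_l^2+\frac12\sum_{l=1}^k(l+1)z_l^2,\qquad x,z\in[-1,1]^k.\tag{5}$$

**Theorem 3.1** (Best Exponent). *Under Assumption 3.1,*
$$\alpha^*(g)\le\frac1{k+1}.$$
*Equality holds if, in addition, $k=1$ or $g$ has the form (4).*

The proof is in Appendix A.2, and its idea is as follows. On the surface $\nabla_zg=0$, returns do not respond to the loading to first order. There the index $f\lambda$ must reveal one coordinate of $x$, while still carrying all the variation in $\lambda$ as a nuisance. If $\alpha>1/(k+1)$, this is possible only if $\lambda$ has fewer informative digits than $f$. On the surface $\nabla_xg=0$ the roles are reversed. Moving back and forth between the two surfaces, as in a cobweb diagram, lowers the share of informative digits by a fixed amount at each step. This cannot continue indefinitely.

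We next drop Assumption 3.1. Call an interior point *regular* if $\nabla_xg\ne0$ and $\nabla_zg\ne0$ there. Say that $g$ is *locally one-factor* at a point if $g(x,z)=h_0(f_0(x)\lambda_0(z))$ near it, for some $C^3$ functions $h_0$, $f_0$, and $\lambda_0$.

**Theorem 3.2** (Gap). *Let $g$ be $C^3$, with $k$ and $m$ arbitrary. If $\alpha^*(g)>2/3$, then $g$ is locally one-factor at every regular point.*

The proof is in Appendix A.3. For $k=m=1$, it shows that $\alpha^*(g)\le2/3$ as soon as the curvature
$$\kappa=\partial_x\partial_z\log|g_x/g_z|\tag{6}$$
is nonzero at one regular point. For example, $g=xz+x^2$ on $[1,2]^2$ has $1/2\le\alpha^*(g)\le2/3$.

**Remark** (Bounded Coefficients). BCLT also require the approximating polynomials to have coefficients in a fixed interval $[-L,L]$. Their derivatives at $y\in[0,1)$ are then at most $L/(1-y)^2$ in absolute value, so the limit $h$ is locally Lipschitz on $(0,1)$. Our proofs use only the local Hölder continuity of $h$ on $(0,1)$. Hence, whatever the value of $\alpha>0$, no representation of a model satisfying our Assumption 3.1 meets that requirement. The same is true of a $C^3$ model that fails to be locally one-factor at some regular point. ∎

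## 4 Rate of Convergence

We now allow the factors and loadings to depend on the degree and on the sample. Define the squared sieve bias
$$B_K=\inf\ \frac1{NT}\sum_{i=1}^N\sum_{t=1}^T\big(P(f_t\lambda_i)-g(x_t,z_i)\big)^2,$$
where the infimum is over all $f_t,\lambda_i\in(0,1]$ and all polynomials $P$ of degree at most $K$, with unrestricted coefficients. The mean squared error of the BCLT estimator in model (1) is at least $B_K$, whatever the noise.

**Assumption 4.1** (Design). *Each of the sequences $\{x_t\}$ and $\{z_i\}$ is i.i.d., with a density on its cube that is bounded above and away from zero. Also, $N,T\to\infty$ and $1\le K=o(\min(N,T))$.*

**Assumption 4.2** (No Symmetry). *The function $g$ is $C^1$, and there are interior points $x^1,\dots,x^M$ and $z^1,\dots,z^M$ such that the linear system*
$$\nabla_xg(x^p,z^q)^\top u_p=\nabla_zg(x^p,z^q)^\top v_q,\qquad p,q=1,\dots,M,\tag{7}$$
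*in $u_p\in\mathbb R^k$ and $v_q\in\mathbb R^m$ has only the zero solution.*

Assumption 4.2 says that no infinitesimal change in the factors can be offset by a change in the loadings. It excludes the purely linear model, in which factors can be scaled up and loadings scaled down.

**Theorem 4.1** (Sieve Bias). *(i) Under Assumptions 4.1 and 4.2, there is $c>0$ such that $B_K\ge cK^{-2/\min(k,m)}$ with probability approaching one.*

*(ii) If (3) holds with bounded $u$ and $v$, $w\ge2$, and $\Omega\in C^\infty$, then $B_K\le C_\eta K^{-2/(w-1)+\eta}$ for every $\eta>0$ and every sample.*

**Corollary 4.1.** *Let Assumption 4.1 hold. Suppose either that $g$ is model (5), or that $k=m=1$ and $g$ is a $C^\infty$ model that is not locally one-factor at some regular point. Then, for every $\eta>0$, with probability approaching one,*
$$cK^{-2/k}\le B_K\le C_\eta K^{-2/k+\eta}.$$

The proofs are in Appendix A.4. For model (5), Theorem 3.1 shows that a bias bound $K^{-2\alpha}$ derived from a single representation has exponent at most $2/(k+1)$. The corollary shows that the true exponent is $2/k$.

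## 5 Additional Results

It is natural to ask whether $2/3$ can be replaced by $1/2$ in Theorem 3.2. We leave this open, but the following example shows one obstacle. Consider $M$ regimes and $M$ asset classes. Let $\mathcal X=\mathcal Z=\{1,\dots,M\}\times[0,1]$, define $\alpha^*$ as before, and set
$$g\big((p,u),(q,v)\big)=\mu_{pq}+u+\theta_{pq}v.\tag{8}$$
The factor cannot depend on $q$ and the loading cannot depend on $p$. One might expect that, with many unrelated slopes, nothing much better than interleaving is possible. This is false.

**Proposition 5.1** (Regimes). *For every $M$, all real $\mu_{pq}$, and all nonzero rational $\theta_{pq}$, model (8) has $\alpha^*(g)\ge4/7$.*

The proof, in Appendix A.5, builds a linear code from Clifford algebras. Yao and Jafar (2022) obtain savings that are likewise independent of the number of users, in a different coding problem and by a different method. The proposition suggests that comparing finitely many tangent planes at regular points will not lower the bound of Theorem 3.2 below $4/7$.

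## 6 Conclusion

The reduction to one factor is exact, but it has a cost in smoothness that a better choice of factor cannot remove. Under Assumption 3.1, the best exponent is $1/2$ for scalar models and $1/(k+1)$ for linear models with time and asset effects. For $C^3$ models, an exponent above $2/3$ requires a one-factor structure near every regular point. A low-degree link is therefore a substantive restriction on the model. Our results do not address whether observed returns satisfy it.

## A Appendix

### A.1 Preliminaries and Proof of Lemma 2.1

The letters $c$ and $C$ denote positive constants that may change from line to line. We use two classical facts (DeVore and Lorentz (1993), Chapter 7).

- *Jackson's theorem.* On a compact interval, an $\alpha$-Hölder function with $\alpha\le1$ has $E_K=O(K^{-\alpha})$, and a $C^r$ function has $E_K(h)\le C_r\|h\|_{C^r}K^{-r}$.
- *Bernstein's theorem.* If $E_K(h)=O(K^{-\alpha})$ on $[0,1]$ with $0<\alpha<1$, then $h$ is $\alpha$-Hölder on each compact subinterval of $(0,1)$.

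**Lemma A.1.** *Assign to each $x$ an integer sequence $(a_n(x))_{n\ge1}$ and to each $z$ an integer sequence $(b_n(z))_{n\ge1}$, with entries at most $A\ge1$ in absolute value. Let $1<\beta<9A$. Suppose that, for all $n\ge0$, $|g(x,z)-g(x',z')|\le C\beta^{-n}$ whenever $a(x)+b(z)$ and $a(x')+b(z')$ agree in their first $n$ places. Then $\alpha^*(g)\ge\log\beta/\log(9A)$.*

*Proof.* Put $\phi(x)=\sum_na_n(x)(9A)^{-n}$ and $\psi(z)=\sum_nb_n(z)(9A)^{-n}$. If two summed sequences first differ in place $n+1$, the corresponding values of $\phi+\psi$ differ by at least
$$(9A)^{-n-1}\Big(1-\frac{4A}{9A-1}\Big)\ge\frac12(9A)^{-n-1}.$$
Hence $g$ is a Hölder function of $\phi+\psi$ with exponent $\log\beta/\log(9A)$. Since $|\phi|,|\psi|\le1/8$, the maps $f=e^{\phi-1}$ and $\lambda=e^{\psi-1}$ take values in a compact subset of $(0,1)$, and $g$ is a Hölder function of $f\lambda$ with the same exponent. A real Hölder function on a subset of $[0,1]$ extends to the interval with the same exponent. Jackson's theorem gives the claim. ∎

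*Proof of Lemma 2.1.* After an affine change of variables in $\Omega$, we may assume that $u$ and $v$ take values in $[0,1]^w$. Fix a base $B\ge2$. Let $a(x)$ list the first digits of the $w$ coordinates of $u(x)$, then their second digits, and so on. Define $b(z)$ from $v(z)$ in the same way. The first $n$ places of $a+b$ determine $u+v$ up to $CB^{-\lfloor n/w\rfloor}$. Apply Lemma A.1 with $A=B$ and $\beta=B^{1/w}$, and let $B\to\infty$. ∎

Given a representation and an integer $R\ge2$, define
$$\mathcal X_R=\{x:1/R\le f(x)\le1-1/R\},\qquad \mathcal Z_R=\{z:1/R\le\lambda(z)\le1-1/R\}.$$
On these sets, $\phi=\log f$ and $\psi=\log\lambda$ are bounded. If $E_K(h)=O(K^{-\alpha})$ with $0<\alpha<1$, Bernstein's theorem gives
$$|g(x,z)-g(x',z')|\le C_R\,|\phi(x)+\psi(z)-\phi(x')-\psi(z')|^\alpha\tag{A.1}$$
for $x,x'\in\mathcal X_R$ and $z,z'\in\mathcal Z_R$. The next lemma lets us avoid measurability.

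**Lemma A.2.** *Suppose that a bounded set of positive Lebesgue measure in $\mathbb R^\ell$ is the union of an increasing sequence of sets $F_R$. Then for every large $R$ there is $c>0$ such that, for each $\delta\in(0,1]$, the set $F_R$ contains a $\delta$-separated subset with at least $c\delta^{-\ell}$ points.*

*Proof.* For large $R$, the set $F_R$ has positive outer measure. It is covered by the balls of radius $\delta$ around any maximal $\delta$-separated subset. ∎

### A.2 Proof of Theorem 3.1

The equality cases follow from the inequality and Section 2. To prove the inequality, take a representation satisfying (A.1) with $0<\alpha<1$. We show that $\gamma=(k+1)\alpha-1\le0$.

*Step 1: the factor and the loading determine their arguments.* Let $z^{(l)}=z_0+\tau e_l$ for $l=1,\dots,k$, where the $e_l$ are the coordinate vectors. The vectors $\nabla_xg(x_0,z^{(l)})=\tau g_{xz}e_l+o(\tau)$ are linearly independent for all small $\tau>0$. Hence, for $x$ and $x'$ near $x_0$,
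$$\|x-x'\|\le C\max_l|g(x,z^{(l)})-g(x',z^{(l)})|.$$
In particular, $f$ is injective near $x_0$, so it avoids the values $0$ and $1$ on a punctured neighborhood of $x_0$. By symmetry, the same holds for $\lambda$ near $z_0$.

We may thus choose $\tau$ so that all $z^{(l)}$ belong to $\mathcal Z_R$ for large $R$, and similarly on the other side. By (A.1), there are open balls $U$ around $x_0$ and $V$ around $z_0$ such that, for large $R$,
$$\|x-x'\|\le C_R|\phi(x)-\phi(x')|^\alpha,\qquad\|z-z'\|\le C_R|\psi(z)-\psi(z')|^\alpha\tag{A.2}$$
on $U\cap\mathcal X_R$ and $V\cap\mathcal Z_R$. Shrink the balls so that they lie in the cubes, $f$ and $\lambda$ avoid $0$ and $1$ away from the centers, and $(x_0,z_0)$ is the only critical point in $U\times V$.

*Step 2: the cobweb.* The implicit function theorem gives $C^1$ maps $\zeta$ and $\xi$ with $\zeta(x_0)=z_0$, $\xi(z_0)=x_0$, and
$$\nabla_zg(x,\zeta(x))=0,\qquad\nabla_xg(\xi(z),z)=0.$$
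Their derivatives at the base points, $-g_{zz}^{-1}g_{zx}$ and $-g_{xx}^{-1}g_{xz}$, are nonsingular. Let $\pi_0$ be the identity, $\pi_1=\zeta$, $\pi_2=\xi\circ\zeta$, $\pi_3=\zeta\circ\xi\circ\zeta$, and so on.

Fix $n\ge1$. On a small open ball around $x_0$, the maps $\pi_0,\dots,\pi_n$ are bi-Lipschitz $C^1$ diffeomorphisms onto their images, which lie alternately in $U$ and $V$. Let $F$ be a closed ball inside this ball with $x_0\notin F$. By injectivity, $\pi_j(F)$ does not contain the center of $U$ for even $j$, or of $V$ for odd $j$.

For even $j<n$, put $G_j(y)=g(\pi_jy,\pi_{j+1}y)$. At the point $(\pi_jy,\pi_{j+1}y)$ we have $\nabla_zg=0$. For $y\in F$ this point is not critical, so $\nabla_xg\ne0$ there. The chain rule and Taylor's theorem give
$$\nabla G_j(y)\ne0,\qquad|g(\pi_jy,\pi_{j+1}\tilde y)-G_j(y)|\le C\|y-\tilde y\|^2,\qquad y,\tilde y\in F.\tag{A.3}$$
For odd $j$, the same holds with the two arguments of $g$ exchanged.

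Let $F_R$ be the set of $y\in F$ such that, for all $j\le n$, $\pi_jy$ lies in $\mathcal X_R$ ($j$ even) or in $\mathcal Z_R$ ($j$ odd). These sets increase to $F$. Fix $R$ large enough for (A.2) and Lemma A.2. Given an integer $L\ge1$, put $\delta=2^{-\alpha2^L}$. Let $y$ be uniformly distributed on a $\delta$-separated subset of $F_R$ with at least $c\delta^{-k}$ points. The constants below may depend on $n$ and $R$, but not on $L$ or on the scale $s$.

Write $a_j(y)=\phi(\pi_jy)$ for even $j$ and $a_j(y)=\psi(\pi_jy)$ for odd $j$. Let $[a]_s=\lfloor2^sa\rfloor$, let $H$ denote Shannon entropy in bits, and put $H_j(s)=H([a_j(y)]_s)$. Since $a_j$ is bounded,
$$0\le H_j(s)\le s+C.\tag{A.4}$$

*Step 3: one step of the cobweb.* We claim that, for $j<n$ and integers $1\le s\le2^{L-1}$,
$$\gamma s\le H_j(s)+H_{j+1}(s)-H_{j+1}(2s)+C.\tag{A.5}$$
By symmetry, it suffices to consider even $j$. Put $\rho=2^{-\alpha s}$, so that $\delta\le\rho^2$. Partition $\mathbb R^k$ into cubes of side $\rho$, and let $Q$ be the cube containing $y$. Let $\tilde y$ be a conditionally independent copy of $y$ given $Q$. Define
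$$a=a_j(y),\qquad b=a_{j+1}(\tilde y),\qquad S=[a]_{2s}+[b]_{2s},$$
$$Y=\lfloor G_j(y)/\rho^2\rfloor,\qquad\mathcal C=(Q,[a]_s,[b]_s).$$
We use four observations.

(a) Given $\mathcal C$, the variable $S$ takes at most $2^{s+1}$ values. Hence $H(S\mid\mathcal C)\le s+1$.

(b) By (A.1), $S$ determines $g(\pi_jy,\pi_{j+1}\tilde y)$ up to $C\rho^2$. By (A.3), it then determines $G_j(y)$ up to $C\rho^2$. Hence $H(Y\mid S)\le C$.

(c) By (A.2), $[a]_s$ determines $y$ up to $C\rho$, and so determines $Q$ up to a bounded number of choices. Hence $H(Q,[a]_s)\le H_j(s)+C$. In the same way, $H(Q,[b]_s)\le H_{j+1}(s)+C$.

(d) The gradient of $G_j$ is continuous and nonzero on a neighborhood of $F$. For small $\rho$, one partial derivative is therefore bounded away from zero on the $\rho$-neighborhood of $Q$. By Fubini's theorem, the $\rho^2$-neighborhood of the part of $F$ with given $(Y,Q)$ has volume at most $C\rho^{k+1}$. For $\rho$ bounded below, this bound is trivial. Since $\delta\le\rho^2$, that part contains at most $C\rho^{k+1}\delta^{-k}$ of our points. Hence $H(Y,Q)\ge(k+1)\alpha s-C$.

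Observations (a) and (b), and the fact that $Y$ is a function of $y$, give
$$s+C\ge H(S,Y\mid\mathcal C)\ge H(Y\mid\mathcal C)+H(S\mid y,\mathcal C).$$
By conditional independence, (c), and (d),
$$H(Y\mid\mathcal C)=H(Y\mid Q,[a]_s)\ge H(Y,Q)-H(Q,[a]_s)\ge(k+1)\alpha s-H_j(s)-C.$$
Given $y$, the variables $S$ and $[b]_{2s}$ determine each other. Therefore
$$H(S\mid y,\mathcal C)=H([b]_{2s}\mid Q,[b]_s)\ge H_{j+1}(2s)-H_{j+1}(s)-C.$$
The last three displays prove (A.5).

*Step 4: summation.* Put $d_{j,l}=H_j(2^l)/2^l$ and $D_j=\sum_{l=0}^{L-1}d_{j,l}$. Dividing (A.5) by $s=2^l$ gives
$$\gamma\le d_{j,l}+d_{j+1,l}-2d_{j+1,l+1}+C2^{-l}.$$
By (A.4), $\sum_{l=0}^{L-1}d_{j+1,l+1}\ge D_{j+1}-C$. Summing over $l$ thus yields $L\gamma\le D_j-D_{j+1}+C$. Summing over $j<n$ and using (A.4) again,
$$nL\gamma\le D_0+C\le L+C.$$
Letting $L\to\infty$ gives $n\gamma\le1$. Since $n$ was arbitrary, $\gamma\le0$. ∎

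### A.3 Proof of Theorem 3.2

Take a representation satisfying (A.1) with $2/3<\alpha<1$. In Steps 1–3 we let $k=m=1$.

*Step 1: curvature prevents large rectangles of coincidences.* Suppose that $\kappa\ne0$ at a regular point $(x_0,z_0)$. We claim that, for sufficiently short intervals $I$ and $J$ around $x_0$ and $z_0$, the following holds. If $x_i,x_i'\in I$ and $z_j,z_j'\in J$ satisfy $|g(x_i,z_j)-g(x_i',z_j')|\le\epsilon$ for all $i,j\in\{1,2\}$, then
$$|x_1-x_2|\,|z_1-z_2|\,|z_1-z_1'|\le C\epsilon.\tag{A.6}$$

Use $x$ and $y=g(x,z)$ as local coordinates, and let $\Lambda(x,y)$ be $\log|g_x|$ in these coordinates. Then $\Lambda_y=g_{xz}/(g_xg_z)$ and
$$\Lambda_{xy}=\Big(\partial_x-\frac{g_x}{g_z}\partial_z\Big)\frac{g_{xz}}{g_xg_z}=\frac1{g_z}\Big(\partial_x\frac{g_{xz}}{g_x}-\partial_z\frac{g_{xz}}{g_z}\Big)=\frac\kappa{g_z}.$$
Fix a rectangle in these coordinates on which $g_x$, $g_z$, and $\Lambda_{xy}$ are bounded away from zero. For $x\in I$, define $\chi(x)$ and $\omega(x)$ by
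$$g(\chi(x),z_1')=g(x,z_1),\qquad g(\chi(x),\omega(x))=g(x,z_2).$$
If $I$ and $J$ are short enough, these are well-defined $C^1$ functions and all the points involved lie in the rectangle. The hypothesis gives $|\chi(x_i)-x_i'|\le C\epsilon$, and then $|\omega(x_i)-z_2'|\le C\epsilon$. Hence $|\omega(x_1)-\omega(x_2)|\le C\epsilon$.

Now write $y_j=g(x,z_j)$. Differentiating the two defining equations gives
$$\frac{d\omega}{dx}=\frac{g_x(\chi,\omega)}{g_z(\chi,\omega)}\Big(e^{\Lambda(x,y_2)-\Lambda(\chi,y_2)}-e^{\Lambda(x,y_1)-\Lambda(\chi,y_1)}\Big).$$
The two exponents are bounded. Their difference is the integral of $\Lambda_{xy}$ over a rectangle with sides $|x-\chi|\ge c|z_1-z_1'|$ and $|y_1-y_2|\ge c|z_1-z_2|$. Thus $|d\omega/dx|\ge c|z_1-z_1'|\,|z_1-z_2|$ on $I$, and the mean value theorem gives (A.6).

*Step 2: counting.* Since $g$ is strictly monotone in each argument on $I\times J$, the maps $f$ and $\lambda$ are injective on $I$ and $J$. By Lemma A.2, for some $R$ and every $n$, there are $1/n$-separated sets $X\subset I\cap\mathcal X_R$ and $Z\subset J\cap\mathcal Z_R$ with between $cn$ and $Cn$ points each. Put $a(x)=\lfloor n^{1/\alpha}\phi(x)\rfloor$ and $b(z)=\lfloor n^{1/\alpha}\psi(z)\rfloor$.

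Call $(x,x',z,z')\in X^2\times Z^2$ a *collision* if $a(x)+b(z)=a(x')+b(z')$. The sum takes at most $Cn^{1/\alpha}$ values. By the Cauchy–Schwarz inequality, there are at least $cn^{4-1/\alpha}$ collisions.

By (A.1), every collision has $|g(x,z)-g(x',z')|\le C/n$. For $\rho\in\{1/n,2/n,4/n,\dots\}$, say that $(z,z')$ has class $\rho$ if $\rho\le\max(|z-z'|,1/n)<2\rho$. Only classes $\rho\le C$ occur, and a collision of class $\rho$ has $|x-x'|\le C_1\rho$ for a constant $C_1$. Fix $\rho$, and for each integer $d$ define
$$\mathcal A_d=\{(x,x')\in X^2:\ a(x)-a(x')=d,\ |x-x'|\le C_1\rho\},$$
$$\mathcal B_d=\{(z,z')\in Z^2\text{ of class }\rho:\ b(z')-b(z)=d\}.$$
The collisions of class $\rho$ are exactly the elements of the sets $\mathcal A_d\times\mathcal B_d$. Also, $\sum_d(|\mathcal A_d|+|\mathcal B_d|)\le Cn^2\rho$.

Suppose that both sets are nonempty, and let $\Delta_A$ and $\Delta_B$ be the diameters of their sets of first coordinates. By (A.1), $a(x')$ determines $x'$ up to $C/n$, so each $x$ has a bounded number of partners in $\mathcal A_d$. Hence $|\mathcal A_d|\le C(1+n\Delta_A)$, and likewise $|\mathcal B_d|\le C(1+n\Delta_B)$. Moreover, $\Delta_A\Delta_B\le C/(n\rho)$. This follows from (A.6) if $\rho>1/n$ and is trivial if $\rho=1/n$. Therefore $\min(|\mathcal A_d|,|\mathcal B_d|)\le C\sqrt{n/\rho}$, and
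$$\sum_d|\mathcal A_d||\mathcal B_d|\le C\sqrt{n/\rho}\cdot n^2\rho=Cn^{5/2}\rho^{1/2}.$$
Summing over the classes gives $n^{4-1/\alpha}\le Cn^{5/2}$ for all $n$, which contradicts $\alpha>2/3$. So $\kappa=0$ at every regular point.

*Step 3: integration.* Near a regular point, $\kappa=0$ implies that $g_x/g_z=F_1'(x)/F_2'(z)$ for $C^3$ functions $F_1$ and $F_2$ with nonzero derivatives. In the coordinates $(F_1,F_2)$, the two partial derivatives of $g$ are equal. Hence $g$ is locally a $C^3$ function of $F_1(x)+F_2(z)$, and we may take $f_0=e^{F_1}$ and $\lambda_0=e^{F_2}$.

*Step 4: arbitrary $k$ and $m$.* Let $(x_0,z_0)$ be regular, and let $U\times V$ be a product of balls around it consisting of regular points. Suppose that $\nabla_xg(\bar x,z^1)$ and $\nabla_xg(\bar x,z^2)$ are linearly independent for some $\bar x\in U$ and $z^1,z^2\in V$. Each level set of $\lambda$ in $V$ lies in a level set of $g(x_0,\cdot)$, which is nowhere dense. After a perturbation, we may thus assume that $\lambda(z^1),\lambda(z^2)\in(0,1)$.

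On a small two-dimensional disc through $\bar x$, spanned by the two gradients,
$$\|x-x'\|\le C\max_{l=1,2}|g(x,z^l)-g(x',z^l)|.$$
So $f$ is injective on the disc. By Lemma A.2 and (A.1), for every $\delta\in(0,1]$ there are at least $c\delta^{-2}$ points whose values of $\phi$ are $c\delta^{1/\alpha}$-separated and lie in a fixed bounded interval. This forces $\alpha\le1/2$, a contradiction.

It follows that $\nabla_xg(x,z)$ is parallel to $\nabla_xg(x,z_0)$ on $U\times V$. Choose local $C^3$ coordinates for $x$ whose first member is $g(x,z_0)$. Then $g$ does not depend on the remaining coordinates. The same argument applies to $z$, so locally
$$g(x,z)=\bar g\big(g(x,z_0),g(x_0,z)\big)$$
for a scalar $C^3$ model $\bar g$ with nonzero partial derivatives. The model $\bar g$ is the restriction of $g$ to a product of two curves, so it has a representation with the same link. Steps 1–3 apply to it and complete the proof. ∎

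### A.4 Proofs of Theorem 4.1 and Corollary 4.1

*Part (i).* By Assumption 4.2, there is $\sigma>0$ such that, for all $(u_p)$ and $(v_q)$, the two sides of some equation in (7) differ by at least $\sigma\max_{p,q}(\|u_p\|,\|v_q\|)$. Put $\epsilon=\sigma/7$. Choose balls $U_p\ni x^p$ and $V_q\ni z^q$ inside the cubes such that, on $U_p\times V_q$, both gradients are within $\epsilon$ of their values at $(x^p,z^q)$.

Let $\Gamma$ be a large integer, to be fixed below, and put
$$J=\Gamma K,\qquad r_x=(\Gamma J)^{-1/k},\qquad r_z=(\Gamma J)^{-1/m}.$$
With probability approaching one, the following hold with constants independent of $\Gamma$. Each $U_p$ contains $x_t$ for at least $cT$ dates, and at most $CT^2r_x^k$ pairs $t\ne t'$ have $\|x_t-x_{t'}\|<r_x$. The second claim follows from Chebyshev's inequality: the count has mean $O(T^2r_x^k)$ and variance $O(T^2r_x^k+T^3r_x^{2k})$, and $T^2r_x^k\to\infty$. The corresponding claims hold for the assets. We work on this event.

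Take any $P$, $\{f_t\}$, and $\{\lambda_i\}$, and let $e$ be the root mean squared error of the fit. By continuity, we may assume that the numbers $a_t=\log f_t$ are distinct, and likewise the $b_i=\log\lambda_i$. The second derivative of $\tilde h(s)=P(\exp s)$ is a polynomial of degree at most $K$ in $\exp s$. So at most $K$ breakpoints cut $\mathbb R$ into intervals on each of which $\tilde h$ is convex or concave.

For each $p$, sort the dates with $x_t\in U_p$ by $a_t$. Form $J$ consecutive groups of equal size, discarding fewer than $J$ dates. For large $T$, each group has at least $cT/J\ge2$ members. Choose a group uniformly at random, and then a pair of distinct dates uniformly within it. Do the same with the assets for each $q$, making all choices independently. Consider three bad events.

(a) Some chosen pair of dates has $\|x_t-x_{t'}\|<r_x$, or some chosen pair of assets has $\|z_i-z_{i'}\|<r_z$. Each pair of dates is uniform over at least $cT^2/J$ possibilities, and similarly for assets. This event therefore has probability at most $C/\Gamma$.

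(b) For some $(p,q)$, a breakpoint lies strictly between the smallest and the largest of the four chosen sums $a_t+b_i$. Along a diagonal of the $J\times J$ array of pairs of groups, the intervals spanned by the sums are disjoint. Each breakpoint thus affects at most $2J$ pairs of groups. This event has probability at most $2M^2K/J=2M^2/\Gamma$.

(c) The absolute error exceeds $\Gamma e$ at some cell formed by a chosen date and a chosen asset. Each cell is chosen with probability at most $C/(NT)$. By Markov's inequality, this event has probability at most $C/\Gamma^2$.

Fix $\Gamma$ so large that some choice avoids all three events. Suppose, for a contradiction, that $\Gamma e\le\epsilon\min(r_x,r_z)$. Label the pairs so that $a_t<a_{t'}$ and $b_i<b_{i'}$, and define the nonzero vectors
$$u_p=\frac{x_{t'}-x_t}{a_{t'}-a_t},\qquad v_q=\frac{z_{i'}-z_i}{b_{i'}-b_i}.$$

For given $(p,q)$, we can pass from $a_t+b_i$ to $a_{t'}+b_{i'}$ by first changing the date or by first changing the asset. On either route, the secant slope of $\tilde h$ over the date step is within $3\epsilon\|u_p\|$ of the left side of (7). The secant slope over the asset step is within $3\epsilon\|v_q\|$ of the right side.

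If $\tilde h$ is convex on the interval, the first slope is at most the second on both routes. If it is concave, the first is at least the second on both. The routes take the two steps in opposite orders. In either case, then, the two sides of (7) differ by at most $3\epsilon(\|u_p\|+\|v_q\|)$. This holds for all $(p,q)$ and contradicts $6\epsilon<\sigma$. Hence
$$e>\epsilon\min(r_x,r_z)/\Gamma\ge cK^{-1/\min(k,m)}.$$

*Part (ii).* Rescale so that $u$ and $v$ take values in $[0,1/4]^w$. Modify $\Omega$ outside $[0,1/2]^w$ so that it is $C^\infty$ and $1$-periodic in each coordinate. For an integer $n\ge1$, put
$$\iota(s)=(s,ns,\dots,n^{w-1}s),\qquad s(u)=\sum_{l=1}^w\lfloor nu_l\rfloor n^{-l}\in[0,1).$$
Modulo one, each coordinate of $\iota(s(u))$ is within $1/n$ of the corresponding coordinate of $u$. Set $f=\exp(-s(u))$, $\lambda=\exp(-s(v))$, and $h(y)=\Omega(\iota(-\log y))$ on $[\exp(-2),1]$. Since $\iota$ is linear, $|h(f\lambda)-g|\le C/n$.

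For every $r$, we have $\|h\|_{C^r}\le C_rn^{(w-1)r}$. Take $n=\lfloor K^{1/(w-1+1/r)}\rfloor$. By Jackson's theorem, some polynomial of degree at most $K$ is within $C_r(n^{w-1}/K)^r\le C_r/n$ of $h$. Thus $B_K\le C_rn^{-2}$, and it remains to take $r$ large. ∎

*Proof of Corollary 4.1.* In both cases (3) holds with $w=k+1$ and smooth $\Omega$, so we only need to check Assumption 4.2.

In the scalar case, Step 3 of Appendix A.3 shows that $\theta=g_x/g_z$ is not the product of a function of $x$ and a function of $z$ near the given point. So there are $x^1,x^2,z^1,z^2$ with $\theta_{11}\theta_{22}\ne\theta_{12}\theta_{21}$, where $\theta_{pq}=\theta(x^p,z^q)$. System (7) reads $\theta_{pq}u_p=v_q$, and it has only the zero solution.

For model (5), let both families of points be the grid $\{-\frac12,0,\frac12\}^k$, and put $D=\operatorname{diag}(2,\dots,k+1)$. System (7) reads
$$(x+z)^\top u(x)=(x+Dz)^\top v(z).$$
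Subtracting the equations at $(x,0)$ and $(0,z)$ gives $z^\top(u(x)-u(0))=x^\top(v(z)-v(0))$. Since the grid contains a basis, $u(x)=u(0)+Wx$ and $v(z)=v(0)+W^\top z$ for some matrix $W$.

The equations at $(x,0)$ and $(0,z)$ are now quadratic identities on the grid, so they hold identically. Their linear terms give $u(0)=v(0)=Dv(0)$, whence $u(0)=v(0)=0$. Their quadratic terms give $W^\top=-W$ and $DW^\top+WD=0$. So $W$ is skew-symmetric and commutes with $D$. The diagonal entries of $D$ are distinct, so $W=0$. ∎

### A.5 Proof of Proposition 5.1

Choose distinct nonzero rationals $c_1$ and $c_2$, both different from every $\theta_{pq}^2$. For $j=1,2$, let $\mathcal K_j$ be the Clifford algebra over $\mathbb Q$ with generators $e_1,\dots,e_M,e_1',\dots,e_M'$ and relations
$$e_p^2=1,\qquad(e_q')^2=c_j,\qquad e_pe_q'+e_q'e_p=\theta_{pq}+c_j/\theta_{pq},$$
all other pairs of distinct generators anticommuting. Like the Clifford algebra of any quadratic form in $2M$ variables, it has dimension $4^M$. We let it act on itself by left multiplication.

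Fix $(p,q)$, write $\theta=\theta_{pq}$, and put $S_j=e_pe_q'\in\mathcal K_j$. Then $e_q'e_p=c_jS_j^{-1}$, so $(S_j-\theta)(S_j-c_j/\theta)=0$. The two roots are distinct, so $S_j$ is diagonalizable. Since $e_pS_je_p=c_jS_j^{-1}$, multiplication by $e_p$ exchanges the two eigenspaces. Each therefore has half the total dimension.

Identify $\mathcal K_1\otimes\mathcal K_2$ with $\mathbb Q^D$, where $D=16^M$. Define linear maps from $\mathbb Q^D$ to $\mathbb Q^{2D}$ by
$$\Phi_p=(e_p\otimes1,\ 1\otimes e_p),\qquad\Psi_q=(e_q'\otimes1,\ 1\otimes e_q').$$
We have $\Phi_p\mathbf u+\Psi_q\mathbf v=0$ if and only if $-\mathbf u=(S_1\otimes1)\mathbf v=(1\otimes S_2)\mathbf v$. The numbers $\theta$, $c_1/\theta$, and $c_2/\theta$ are distinct. So the second equality holds exactly when $\mathbf v$ lies in the tensor product of the two $\theta$-eigenspaces. The kernel of $(\mathbf u,\mathbf v)\mapsto\Phi_p\mathbf u+\Psi_q\mathbf v$ thus has dimension $D/4$, and $\mathbf u+\theta\mathbf v=0$ on it. The image has dimension $w=7D/4$.

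Choose a rational linear map $\Pi:\mathbb Q^{2D}\to\mathbb Q^w$ that is injective on each of the $M^2$ images. This is possible because each condition excludes only the zero set of a nonzero polynomial. Multiply $\Pi$ by an integer so that all $\Pi\Phi_p$ and $\Pi\Psi_q$ are integer matrices. Given $(p,q)$, the vector $\Pi\Phi_p\mathbf u+\Pi\Psi_q\mathbf v$ then determines $\mathbf u+\theta_{pq}\mathbf v$.

Now expand $u$ and $v$ in base $B$, and cut their digits into blocks $\mathbf u_1,\mathbf u_2,\dots$ and $\mathbf v_1,\mathbf v_2,\dots$ of length $D$. Assign the sequences
$$a(p,u)=(p,0,\Pi\Phi_p\mathbf u_1,\Pi\Phi_p\mathbf u_2,\dots),\qquad b(q,v)=(0,q,\Pi\Psi_q\mathbf v_1,\Pi\Psi_q\mathbf v_2,\dots).$$
Their entries are at most $C_0B$ in absolute value, with $C_0\ge1$ independent of $B$. The first $2+nw$ places of $a+b$ determine $(p,q)$, and they determine $u+\theta_{pq}v$ up to $CB^{-nD}$. Lemma A.1 applies with $A=C_0B$ and $\beta=B^{D/w}=B^{4/7}$. Letting $B\to\infty$ gives $\alpha^*(g)\ge4/7$. ∎
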